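# PAC Pure Exploration in the Adaptive Round Model: Tight Bounds for Top-$k$ Selection and Every Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Shi, Xiao and Chen showed that $(\epsilon,\delta)$-PAC top-$k$ selection among $n$ arms takes $O(\frac{n}{\epsilon^2}\log\frac k\delta)$ pulls and $2\log^*_{k/\delta}(n)$ expected rounds. We extend this theorem to the selection of a basis of an arbitrary matroid, and we make it tight for each matroid separately. For every $R\ge2$, the optimal query complexity in $R$ rounds is $\Theta\big(\frac n{\epsilon^2}(\ln\frac\kappa\delta+\mathrm{ilog}^{(R)}(n))\big)$, where $\kappa\le\min\{k,n-k\}$ is an explicit *effective rank*. Under a density condition we also find the leading constant as $\epsilon,\delta\to0$. For top-$k$ selection with $k=o(n)$, the optimal number of pulls is
$$(1+o(1))\,\frac n{2\epsilon^2}\Big(\sqrt{\ln(k/\delta)}+\sqrt{\mathrm{ilog}^{(R)}(n)}\Big)^2 .$$
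The upper bounds on pulls and rounds hold on every run. The lower bounds hold for the expected number of pulls of any algorithm.

## 1 Introduction

In pure exploration, a learner samples arms with unknown means in order to select a good subset of them. When feedback is slow, the samples must be requested in a few rounds. The learner then has two costs: the number of pulls (query complexity) and the number of rounds (round complexity).

This paper determines the trade-off between the two. We treat the top-$k$ problem of Jin et al. [1] together with its generalization in which the selected set must be a basis of a matroid. Two examples of such constraints follow.

**Screening with quotas.** A laboratory tests compounds in batches and advances $k$ of them, with a cap on the number taken from each chemical family.

**Network design.** An operator probes links in parallel and wants a spanning tree made of reliable links.

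### 1.1 Problem Formulation

Let $S$ be a set of $n$ arms. Arm $i$ gives independent rewards in $[0,1]$ with unknown mean $\theta_i$. In a round, the learner fixes a number of pulls for every arm and then sees all the results.

A matroid $M$ on $S$, with rank function $\mathrm{rk}$ and rank $k$, is known. Loops and coloops require no decision, so we assume there are none. Top-$k$ selection is the case of the uniform matroid, in which every $k$-set is a basis.

A basis $V$ is **$\epsilon$-optimal** if $\theta_j>\theta_i-\epsilon$ whenever $j\in V$, $i\notin V$ and $V-j+i$ is a basis. Up to the strict inequality, this is the criterion of Chen, Gupta and Li [3]. Equivalently, every arm $i$ is spanned by the arms of $V$ with mean above $\theta_i-\epsilon$. Applying this to the $m$ best arms of an optimal basis gives the guarantee used in [1]:
$$\text{the $m$-th largest mean in $V$ exceeds }\theta_{m^*}-\epsilon\quad\text{for all } m\le k,\tag{1}$$
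where $m^*$ is the $m$-th best arm of an optimal basis.

An algorithm is **PAC** if it always returns a basis and, on every instance, this basis is $\epsilon$-optimal with probability at least $1-\delta$. Our lower bounds use only the weaker requirement (1). Throughout, $\epsilon,\delta\in(0,1/4]$.

As in [1], there are two problems. Problem 1 asks for the optimal query complexity in as few rounds as possible. Problem 2 asks for the fewest pulls within $R$ rounds.

Put $\ell_0=n$ and $\ell_{r+1}=\max\{1,\ln\ell_r\}$, so that $\ell_r=\mathrm{ilog}^{(r)}(n)$. We write $\ell=\ell_R$, and $\ell=1$ when there is no round limit. Let $\log_b^*(n)$ be the number of base-$b$ logarithms needed to bring $n$ to at most $1$. All constants in $O,\Omega,\Theta$ are absolute.

### 1.2 State of the Art

For top-$k$ selection with $k\le n/2$, $\Omega(\frac n{\epsilon^2}\log\frac k\delta)$ pulls are necessary [5]. Agarwal et al. [2] studied rounds for exact identification with a known gap. Their lower bound implies that $R$-round PAC algorithms need $\Omega\big(\frac n{\epsilon^2R^4}\mathrm{ilog}^{(R)}(n/k)\big)$ pulls.

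Jin et al. [1] removed the need for a known gap. Their Theorem 1 gives $O(\frac n{\epsilon^2}\log\frac k\delta)$ pulls in $2\log^*_{k/\delta}(n)$ expected rounds, with the explicit bound $\frac{399n}{\epsilon^2}\log\frac{4k}\delta$ in their Lemma 4. Their Theorem 2 treats a round limit and reaches the same order in $\log^*_{k/\delta}(n)$ rounds.

For $k=1$ and no round limit, Hassidim, Kupfer and Singer [4] obtained the asymptotic cost $\frac n{2\epsilon^2}\ln\frac1\delta$ when $\delta\ge1/n$. Their matching lower bound covers elimination algorithms only.

For general matroids, Chen, Gupta and Li [3] obtained $O(\frac n{\epsilon^2}\log\frac k\delta)$ pulls with a recursive algorithm that does not aim at few rounds. This bound is tight for uniform matroids with $k\le n/2$, but not for every matroid.

| | Constraint | Rounds | Query complexity |
|---|---|---|---|
| [1] | top-$k$ | $2\log^*_{k/\delta}(n)$, expected | $\frac{399n}{\epsilon^2}\log\frac{4k}\delta$ |
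| [4] | best arm | not optimized | $(1+o(1))\frac n{2\epsilon^2}\ln\frac1\delta$ |
| [3] | any matroid | not optimized | $O(\frac n{\epsilon^2}\log\frac k\delta)$ |
| Theorem 1 | any matroid | $\log^*_{\kappa/\delta}(n)$ | $\Theta(\frac n{\epsilon^2}\ln\frac\kappa\delta)$ |
| Theorem 2 | any matroid | any $R\ge2$ | $\Theta(\frac n{\epsilon^2}(\ln\frac\kappa\delta+\ell))$ |
| Theorem 3 | matroids with $z_{\max}\to0$ | any $R\ge2$ | $(1\pm o(1))\Phi_R$ as $\epsilon,\delta\to0$ |

Table 1: PAC selection. The last three rows are tight for each individual matroid; their notation is defined next.

### 1.3 Our Results

Write $x(A)=\sum_{i\in A}x_i$. Let $x$ maximize $\sum_i\ln x_i$ over the matroid polytope $\{x\ge0:x(A)\le\mathrm{rk}(A)\text{ for all }A\}$. This vector is Fujishige's lexicographically optimal base [7]. Define the **loads** $z_i$, the confidence levels $L_i$ and the **effective rank** $\kappa$ by
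$$z_i=\min\{x_i,1-x_i\},\qquad L_i=\ln\frac{nz_i}{\delta},\qquad \kappa=n\Big(\prod_iz_i\Big)^{1/n}.$$
Thus $\sum_iL_i=n\ln\frac\kappa\delta$. Lemma 1 and the AM–GM inequality give $1\le\kappa\le\min\{k,n-k\}$. Finally, put
$$z_{\max}=\max_iz_i,\qquad \tau_i=(\sqrt{L_i}+\sqrt\ell)^2,\qquad\Phi_R=\frac1{2\epsilon^2}\sum_i\tau_i .$$

**Theorem 1.** *For every matroid there is a PAC algorithm that always uses at most $\log^*_{\kappa/\delta}(n)$ rounds and $O(\frac n{\epsilon^2}\ln\frac\kappa\delta)$ pulls. Every PAC algorithm for that matroid, with any number of rounds, makes $\Omega(\frac n{\epsilon^2}\ln\frac\kappa\delta)$ expected pulls on some instance.*

**Theorem 2.** *For every matroid and every $R\ge2$, there is an $R$-round PAC algorithm that always makes $O\big(\frac n{\epsilon^2}(\ln\frac\kappa\delta+\mathrm{ilog}^{(R)}(n))\big)$ pulls. Every $R$-round PAC algorithm needs this order of expected pulls on some instance.*

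**Theorem 3.** *For every $\zeta>0$ there is $c_\zeta>0$ such that the following holds whenever $\epsilon,\delta,z_{\max}\le c_\zeta$ and $R\ge2$. Some $R$-round PAC algorithm always makes at most $(1+\zeta)\Phi_R$ pulls. Every $R$-round PAC algorithm makes at least $(1-\zeta)\Phi_R$ expected pulls on some instance.*

*In particular, as $\epsilon,\delta,z_{\max}\to0$, the optimal cost with no round limit is $(1+o(1))\frac n{2\epsilon^2}\ln\frac\kappa\delta$. It is attained in $\log^*_{\kappa/\delta}(n)+1$ rounds. With $2\le R<\log^*_{\kappa/\delta}(n)$ rounds, the cost is at least $2-o(1)$ times as large.*

For top-$k$ selection, symmetry gives $x_i=k/n$. Hence $\kappa=\min\{k,n-k\}$, $z_{\max}=\kappa/n$, and
$$\Phi_R=\frac n{2\epsilon^2}\Big(\sqrt{\ln(\kappa/\delta)}+\sqrt{\mathrm{ilog}^{(R)}(n)}\Big)^2 .$$
So in the setting of [1], and in the limit of Theorem 3, the constant $399$ becomes the optimal constant $1/2$. The number of rounds needed to attain it is determined to within one.

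For other matroids, $\kappa$ can be far below $k$. Suppose one arm must be chosen from each of $\lfloor n/\ln n\rfloor$ pairs, and one more from the block of all remaining arms. Then $k\approx n/\ln n$ but $\kappa=O(1)$. For constant $\delta$, Theorem 1 improves the general bound of [3] by a factor of order $\ln n$.

**Remark 1.** Theorem 2 of [1] is written with the sum $\mathrm{ilog}^{(R)}_{k/\delta}(n)+\log\frac k\delta$, where the iterated logarithm has base $k/\delta$. Read literally, this falls below our lower bound, for example when $k=1$, $R=2$ and $\ln\frac1\delta=\sqrt{\ln\ln n}$. The first round of that algorithm actually costs the product of the two terms, which is consistent with our Theorem 2.

## 2 PAC Subset Selection

The algorithms spend up to $R-1$ rounds shrinking $S$ to a candidate set, and one round choosing among the candidates. All lemmas are proved in Appendix B. Fix $\eta\in(0,1/10]$ and set
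$$\alpha=\eta\epsilon,\quad\Delta=\epsilon-5\alpha,\quad\lambda=\Delta+2\alpha,\quad c=3\ln\frac1\eta,\quad t_0=\Big\lceil\frac{\ln(16n/\delta)}{2\alpha^2}\Big\rceil .$$

### 2.1 Folding and the Last Round

An arm with $x_i$ near $1$ will usually be selected, so the useful question is whether it can be left out. We handle such arms in the dual matroid $M^*$. Let $S_0=\{i:x_i\le1/2\}$ and $S_1=S\setminus S_0$. The **folded matroid** is
$$\widetilde M=(M|S_0)\oplus(M^*|S_1),$$
with rank function $\widetilde{\mathrm{rk}}$. Folding replaces each reward $X$ of an arm in $S_1$ by $1-X$. We write $\mu_i$ for the folded means.

**Lemma 1.** *(a) For all $A$, $z(A)\le\widetilde{\mathrm{rk}}(A)$. Equality holds for every set $\{i:z_i\le y\}$.*

*(b) If $I$ is independent in $\widetilde M$ and $\varphi\ge0$ is nonincreasing, then $\sum_{i\in I}\varphi(z_i)\le\sum_{i\in S}z_i\varphi(z_i)$.*

*(c) For all $i$, $z_i\ge1/n$. Hence $L_i\ge\ln\frac1\delta>1$.*

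A set $C$ is a **cover** if every arm $i$ is spanned in $\widetilde M$ by $\{j\in C:\mu_j\ge\mu_i-\lambda\}$.

**Algorithm 1: Finish$(C)$**

1. Pull every arm of $C$ $t_0$ times, and let $\hat\theta_i$ be the unfolded empirical means.
2. Give arm $i\in C$ the score $\hat\theta_i+\lambda$ if $i\in S_0$, and the score $\hat\theta_i$ if $i\in S_1$.
3. Among the bases of $M$ that contain $S_1\setminus C$ and avoid $S_0\setminus C$, return one with the largest total score on $C$. If there is none, return any basis.

The bonus $\lambda$ keeps the losses on $S_0$ and $S_1$ from adding up.

**Lemma 2.** *If $C$ is a cover, Finish$(C)$ returns an $\epsilon$-optimal basis with probability at least $1-\delta/8$.*

### 2.2 Screening with a Round Limit

Algorithm 2 estimates a random reference set accurately and uses it to give every other arm its own threshold. Pruning against a random subset is due to Karger, Klein and Tarjan [8] and Karger [9], and was brought to bandits in [3]. Tower-like growth of the sample sizes comes from [2, 1]. We use the loads to set both the sampling rate and the confidence level of each arm.

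**Algorithm 2: Screening** (all rewards and spans are folded)

1. Put each arm $i$ into $F$ independently with probability $z_i^{1/4}$. The other arms are *alive*.
2. In round 1, pull each $j\in F$ $t_0$ times to get $\hat\mu_j$. For $i\notin F$, let $h_i$ be the largest $h$ such that $\{j\in F:\hat\mu_j\ge h\}$ spans $i$, or $-\infty$ if there is none.
3. In round 1, also test every alive arm. In rounds $r=2,\dots,R-1$, test the alive arms with $z_i\le n^{-1/2}$. The test of arm $i$ in round $r$ takes $t_{i,r}$ fresh samples, where
$$a_{i,r}=L_i+rc,\qquad b_r=\ell_{R+1-r}+c,\qquad t_{i,r}=\Big\lceil\frac{(\sqrt{a_{i,r}}+\sqrt{b_r})^2}{2\Delta^2}\Big\rceil .$$
The arm is eliminated if their mean is at most $h_i+\alpha+\sqrt{b_r/(2t_{i,r})}$.
4. In round $R$, run Finish$(C)$, where $C$ consists of $F$ and the alive arms.

The sample sizes do not depend on the thresholds, so Step 2 shares a round with the first tests.

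**Lemma 3.** *With probability at least $1-\delta/4$, the set $C$ in Algorithm 2 is a cover.*

For a sufficiently large absolute constant $c_1$, let
$$N_\eta=(1+c_1\eta)\Phi_R+\frac{c_1}{\eta^4\epsilon^2}\sum_i\big(1+z_i^{1/8}L_i\big).\tag{2}$$

**Lemma 4.** *If $n\ge n_0(\eta)$ and $\ln\frac1\delta\le\ln^2n$, Algorithm 2 makes at most $N_\eta$ pulls with probability at least $1-\delta/2$.*

### 2.3 Very High Confidence

When $\delta$ is very small, an unlucky reference set may be more likely than $\delta$. In this range a deterministic two-round algorithm suffices.

**Algorithm 3: Repeated Greedy Bases** (all rewards and bases are folded)

1. Pull each arm $t=\lceil\ln(4n/\delta)/(2\Delta^2)\rceil$ times.
2. Let $m=\lceil\eta^{-2}\rceil$. For $s=1,\dots,m$, let $B_s$ be an empirically best basis of the restriction of $\widetilde M$ to $S\setminus(B_1\cup\dots\cup B_{s-1})$.
3. Run Finish$(C)$ with $C=B_1\cup\dots\cup B_m$.

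**Lemma 5.** *If $n\ge n_0(\eta)$ and $\ln\frac1\delta>\ln^2n$, Algorithm 3 makes at most $N_\eta$ pulls, and $C$ is a cover with probability at least $1-\delta/2$.*

We stop Algorithm 2 and return any basis if its next round would take it past $N_\eta$ pulls. Lemmas 2–5 then give the following.

**Corollary 1.** *For $n\ge n_0(\eta)$ and $R\ge2$, some $R$-round PAC algorithm always makes at most $N_\eta$ pulls.*

## 3 Lower Bounds

### 3.1 The Hard Instances

Fix $\gamma\in(0,1/20)$. Put $w_i=L_i+\ell$ and $W=\sum_iw_i$, so that $w_i\le\tau_i\le2w_i$.

Let $y_1<y_2<\cdots$ be the distinct loads, and let $D_s=\{i:z_i\le y_s\}$ with $D_0=\varnothing$. Let
$$M^\circ=\bigoplus_s(\widetilde M|D_s)/D_{s-1}$$
be the direct sum of the principal minors, a construction used by Soto [10] for the secretary problem. Write $\mathrm{cl}$ for span in $M^\circ$. Every independent set of $M^\circ$ is independent in $\widetilde M$.

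Draw an independent set $G$ of $M^\circ$ with probability proportional to $\prod_{i\in G}\pi_i$, where
$$\pi_i=\gamma z_i=\gamma\delta e^{L_i}/n .$$
The folded rewards are Bernoulli, with mean $q=\frac{1+3\epsilon}2$ on $G$ and mean $p=\frac{1+\epsilon}2$ elsewhere. Probabilities below include the draw of $G$.

Let $N_r(i)$ be the number of pulls of arm $i$ in the first $r$ rounds. Let $\Lambda_r(i)$ be the likelihood ratio of those samples for mean $q$ against mean $p$. We omit the subscript for the end of the run, and write $N=\sum_iN(i)$.

**Lemma 6.** *(a) For every basis $V$ of $M$, the set $\widetilde V=(V\cap S_0)\cup(S_1\setminus V)$ is independent in $\widetilde M$. If $V$ satisfies (1), then $G\subseteq\widetilde V$.*

*(b) $\mathbf E\sum_{i\in\mathrm{cl}(G)}w_i\le\gamma W$.*

*(c) If a set $X$ is determined by the first $r$ rounds, then*
$$\mathbf E\Big[\mathbf 1\{G\cap X=\varnothing\}\sum_{i\in X\setminus\mathrm{cl}(G)}e^{L_i}\Lambda_r(i)\Big]\le\frac n{\gamma\delta}\Pr[G\cap X\ne\varnothing].$$
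*The same holds at the end of the run.*

### 3.2 Bounding the Query Complexity

Consider any procedure that uses at most $R$ rounds, where $2\le R\le\infty$, and outputs a set $Y$ satisfying
$$\Pr[G\subseteq Y]\ge1-\delta,\qquad |Y\cap A|\le\rho\cdot\widetilde{\mathrm{rk}}(A)\ \text{ for all }A,\tag{3}$$
with $\rho\le3/2$. By Lemma 6(a), a PAC algorithm gives such a procedure with $\rho=1$. Put
$$u=\frac{(1-2\gamma)(1-9\epsilon^2)}{2\epsilon^2},\qquad K=\{i:L_i\le\ell/\gamma^2\}.$$
The first lemma says that most arms need about $uL_i$ pulls in total. The second says that most arms of $K$ need about $u\tau_i$ pulls in the first round alone.

**Lemma 7.** *If $\delta\le\delta_0(\gamma)$, then $\sum_iL_i\Pr[N(i)\le uL_i]\le(\rho z_{\max}+5\gamma)W$.*

**Lemma 8.** *If $\delta\le\delta_0(\gamma)$ and $\mathbf E N\le W/\epsilon^2$, then $\sum_{i\in K}w_i\Pr[N_1(i)\le u\tau_i]\le4\gamma W$.*

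For $i\notin K$ we have $L_i\ge\tau_i/(1+\gamma)^2\ge(1-2\gamma)\tau_i$. If $\mathbf EN\le W/\epsilon^2$, we apply Lemma 7 outside $K$ and Lemma 8 inside $K$ to get
$$\mathbf EN\ge u\Big((1-2\gamma)\sum_i\tau_i-(\rho z_{\max}+13\gamma)W\Big).$$
Otherwise $\mathbf EN>W/\epsilon^2\ge\Phi_R$. Since $W\le\sum_i\tau_i$, in both cases
$$\mathbf EN\ge(1-9\epsilon^2)(1-\rho z_{\max}-17\gamma)\,\Phi_R\qquad\text{for }\delta\le\delta_0(\gamma).\tag{4}$$

### 3.3 Deriving the Theorems

Let $\bar L=\ln\frac\kappa\delta$ and $r_0=\log^*_{\kappa/\delta}(n)$. Since the $L_i$ have mean $\bar L$ and the square root is concave,
$$n(\bar L+\ell)\le2\epsilon^2\Phi_R\le n(\sqrt{\bar L}+\sqrt\ell)^2.\tag{5}$$

**Lemma 9.** *We have $\ell_{r_0}\le3\bar L$, and $\ell_r>\bar L$ for $1\le r<r_0$.*

*Proof of Theorem 2.* For the upper bound, use Corollary 1 with $\eta=1/10$, together with (5). If $n<n_0(1/10)$, run Finish$(S)$ instead, at cost $O(\frac n{\epsilon^2}\ln\frac1\delta)$.

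For the lower bound, take $\gamma=1/136$ and $\delta_0=\delta_0(\gamma)$. As $z_{\max}\le1/2$, the factor multiplying $\Phi_R$ in (4) is at least $7/128$ for every $\rho\le3/2$. This settles the case $\delta\le\delta_0$.

If $\delta_0<\delta\le1/4$, run $m=\lceil72\ln(1/\delta_0)\rceil$ independent copies of the algorithm in parallel. Let $Y$ consist of the arms lying in at least $2m/3$ of the sets $\widetilde V$. By Lemma 6(a) and Hoeffding's inequality, (3) holds with confidence parameter $\delta_0$ and $\rho=3/2$. The claim follows from (4), because $m$ is an absolute constant and $\Phi_R$ only grows when $\delta$ is replaced by $\delta_0$. ∎

*Proof of Theorem 1.* If $r_0\ge2$, apply Theorem 2 with $R=r_0$ and use Lemma 9. If $r_0=1$, then $n\le\kappa/\delta$, and Finish$(S)$ costs $O(n\bar L/\epsilon^2)$ in one round. The lower bound just proved also covers $R=\infty$. ∎

*Proof of Theorem 3.* By (2),
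$$\frac{N_\eta}{\Phi_R}\le1+c_1\eta+\frac{2c_1}{\eta^4}\Big(\frac1{\ln(1/\delta)}+z_{\max}^{1/8}\Big).$$
Choose $\eta$ first and $c_\zeta$ second. The condition $n\ge n_0(\eta)$ then holds because $n\ge1/z_{\max}$. The lower bound is (4) with $\rho=1$ and small $\gamma$.

For $R=r_0+1$, Lemma 9 gives $\ell\le\ln(3\bar L)=o(\bar L)$. For $R<r_0$ it gives $\ell>\bar L$. The remaining claims now follow from (4) and (5). ∎

## 4 Related Work

**Instance-independent selection.** Median Elimination [6] achieves the optimal order for the best arm in $\Theta(\log n)$ rounds. A squared sum of square roots, as in $\tau_i$, also appears in the sample size of single-stage Gaussian selection [15]. In our formula the round limit enters that expression through $\mathrm{ilog}^{(R)}(n)$.

**Instance-dependent selection.** Batched exact identification with gap-dependent cost is studied in [1, 17, 18]. Our bounds depend on the matroid but are worst-case over the means, so they are not comparable with those results.

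**Noisy computation and multistage tests.** Goyal and Saks [11] proved a $\log^*n$ barrier for noisy OR. Cohen-Addad et al. [12] gave trade-offs for noisy maximum and top-$k$ that are tight up to an additive constant in the number of rounds. The round-by-round growth argument in the proof of Lemma 8 follows the idea of these papers and of [2]. Sharp constants without a round limit are known for noisy threshold functions [13, 14]. Multistage tests with very unequal error probabilities are studied in [16].

## 5 Conclusion

For every matroid and every $R\ge2$, the effective rank determines the PAC query complexity up to absolute constants. The loads determine the leading constant when $\epsilon$, $\delta$ and $z_{\max}$ are small. We do not determine that constant when one of these three quantities stays bounded away from zero.

## A Concentration Inequalities and Matroid Facts

**Hoeffding's inequality.** The mean of $t$ independent $[0,1]$ variables exceeds its expectation by $s$ or more with probability at most $e^{-2ts^2}$. The lower tail obeys the same bound.

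**Azuma's inequality.** A martingale that starts at $0$ and has $n$ increments bounded by $B$ ends above $s$ with probability at most $e^{-s^2/(2nB^2)}$.

**Kolmogorov's inequality.** For independent centered variables with total variance $v$, some partial sum reaches $s$ in absolute value with probability at most $v/s^2$.

**Bernoulli likelihood ratios.** Let $a,b\in[p,q]\subseteq[1/2,7/8]$. The one-sample log-likelihood ratio between means $a$ and $b$ is at most $8|a-b|$ in absolute value. Moreover,
$$\mathrm{kl}(a,b)=\int_a^b\frac{y-a}{y(1-y)}\,dy\le\frac{2(a-b)^2}{1-9\epsilon^2}.$$
Let $P_a^s$ be the law of $s$ samples with mean $a$, and suppose $t(a-b)^2\le u\epsilon^2T$. Under mean $a$, for each $s\le t$, the variable $\ln(P_a^s/P_b^s)$ has expectation at most $(1-2\gamma)T$ and variance at most $32T$. Kolmogorov's inequality gives
$$P_a^t\Big[\max_{s\le t}\ln\frac{P_a^s}{P_b^s}>\Big(1-\frac{3\gamma}2\Big)T\Big]\le\frac{128}{\gamma^2T}.\tag{6}$$

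**Matroid facts [19].** The dual rank is $\mathrm{rk}^*(A)=|A|-k+\mathrm{rk}(S\setminus A)$. A basis has maximum weight exactly when it contains a basis of every upper level set of the weights. The greedy basis for a linear order consists of the elements not spanned by earlier ones. Its complement is the greedy basis of the dual for the reversed order.

## B Proofs of the Lemmas

**Proof of Lemma 1.** As $M$ has no loops, all $x_i$ are positive. By first-order optimality, $x$ maximizes $y\mapsto\sum_iy_i/x_i$ over the polytope. Let $A_s=\{i:1/x_i>s\}$. The value at $x$ is $\int_0^\infty x(A_s)\,ds$, and the value at a greedy basis is $\int_0^\infty\mathrm{rk}(A_s)\,ds$. Since $x(A_s)\le\mathrm{rk}(A_s)$, equality must hold on every lower level set of $x$. In particular $x(S)=k$.

It follows that
$$\mathrm{rk}^*(A)\ge|A|-x(S)+x(S\setminus A)=\sum_{i\in A}(1-x_i),$$
with equality when $S\setminus A$ is a lower level set of $x$. Restricting the primal statement to $S_0$ and the dual one to $S_1$ proves (a). The set $\{i:x_i=1\}$ has dual rank $0$, so it consists of coloops and is empty. Hence all $z_i$ are positive.

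For (b), let $A'_s=\{i:\varphi(z_i)>s\}$. This is a lower level set of $z$, so $|I\cap A'_s|\le\widetilde{\mathrm{rk}}(A'_s)=z(A'_s)$. Now integrate over $s\ge 0$.

For (c), the set $\{i\}$ is independent by (a). Taking $\varphi(y)=1/y$ in (b) gives $1/z_i\le n$. ∎

**Proof of Lemma 2.** With probability at least $1-\delta/8$, all estimates are within $\alpha$ of the true means. Assume this. Define weights $y_i$ as the score on $C$, as $\theta_i-\alpha$ on $S_0\setminus C$, and as $\theta_i+\lambda+\alpha$ on $S_1\setminus C$. Then
$$-\alpha\le y_i-\theta_i\le\lambda+\alpha\quad\text{for all }i.\tag{7}$$
Order the arms by nonincreasing $y$. Among ties, put $S_1\setminus C$ first and $S_0\setminus C$ last.

An arm $i\in S_0\setminus C$ is spanned in $M$ by arms $j\in S_0\cap C$ with $\theta_j\ge\theta_i-\lambda$. These have $y_j\ge\theta_i-\alpha=y_i$, so they precede $i$. Thus the greedy basis avoids $i$.

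An arm $i\in S_1\setminus C$ is spanned in $M^*$ by arms $j\in S_1\cap C$ with $\theta_j\le\theta_i+\lambda$. These have $y_j\le y_i$, so they follow $i$. Thus the dual greedy basis avoids $i$, and the greedy basis contains it.

The greedy basis is therefore one of the bases considered in Step 3, so the output $V$ has maximum $y$-weight among all bases. If $V-j+i$ is a basis, then $y_j\ge y_i$. By (7), $\theta_j\ge\theta_i-\lambda-2\alpha>\theta_i-\epsilon$. ∎

**Proof of Lemma 3.** With probability at least $1-\delta/8$, all estimates on $F$ are within $\alpha$ of the true means. Condition on $F$ and on such estimates.

Call $i\notin F$ *high* if $\mu_i\ge h_i+\alpha+\Delta$. By the choice of $t_{i,r}$,
$$\Delta\ge\sqrt{a_{i,r}/(2t_{i,r})}+\sqrt{b_r/(2t_{i,r})}.$$
So Hoeffding's inequality shows that a high arm is eliminated in round $r$ with probability at most $e^{-a_{i,r}}$. Summed over $r$, this is at most $e^{-L_i}/8$.

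Fix an optimal basis $B$ of $\widetilde M$. By Lemma 1(b),
$$\sum_{i\in B}e^{-L_i}=\frac\delta n\sum_{i\in B}\frac1{z_i}\le\delta.$$
Hence, except with probability $\delta/8$, no high arm of $B$ is eliminated.

An eliminated arm $i$ that is not high is spanned by arms $j\in F$ with $\mu_j\ge h_i-\alpha>\mu_i-\lambda$. So the cover condition holds for every arm of $B$. Every other arm is spanned by arms of $B$ whose means are at least its own, so the condition holds for it too. ∎

**Proof of Lemma 4.** We may assume $R=O(\ln n)$, because further rounds do not change $\ell$. For $n\ge n_0(\eta)$, every arm is then pulled at most $\epsilon^{-2}\ln^4n$ times. We will also use
$$z_i^{1/4}\ln\frac n\delta=z_i^{1/4}\Big(L_i+\ln\frac1{z_i}\Big)\le8z_i^{1/8}L_i.\tag{8}$$

*Exposed arms.* Order the arms by nonincreasing $\mu_i$. Call an arm *exposed* if the earlier members of $F$ do not span it. The exposed members of $F$ form an independent set $I$.

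Whether $i$ is exposed is decided before its own coin is tossed. So for any fixed set $A$, the partial sums of
$$\sum_{i\in A,\ i\text{ exposed}}\big(1-\mathbf 1\{i\in F\}z_i^{-1/4}\big)$$
form a martingale with increments bounded by $n^{1/4}$. By Azuma's inequality, the sum is at most $n^{0.9}$ except with probability $e^{-n^{0.3}/2}$. If $A$ is a lower level set of $z$, Lemma 1(b) gives $\sum_{i\in I\cap A}z_i^{-1/4}\le\sum_{i\in A}z_i^{3/4}$.

Apply this to $A=S$ and to $A=\{i:z_i\le n^{-1/2}\}$, and apply Hoeffding's inequality to $|F|$. Except with probability $3e^{-n^{0.3}/2}$:

- at most $2\sum_iz_i^{1/4}+2n^{0.9}$ arms are exposed or in $F$;
- at most $2n^{0.9}$ exposed arms have $z_i\le n^{-1/2}$.

Apart from its first test, an exposed arm with $z_i>n^{-1/2}$ costs at most $t_0$. An arm of $F$ costs $2t_0$. By (8), the exposed arms and $F$ together cost
$$O\Big(\eta^{-2}\epsilon^{-2}\sum_i(1+z_i^{1/8}L_i)\Big)$$
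apart from first tests.

*First tests.* We have
$$(\sqrt{a_{i,1}}+\sqrt{b_1})^2\le(\sqrt{\tau_i}+2\sqrt c)^2\le(1+\eta)\tau_i+8c/\eta$$
and $\Delta^{-2}\le(1+30\eta)\epsilon^{-2}$. So all first tests together cost at most $(1+O(\eta))\Phi_R+O(n\eta^{-2}\epsilon^{-2})$.

*Later pulls of the other arms.* Condition on $F$ and on estimates that are accurate to $\alpha$ on $F$. This discards probability at most $\delta/8$. An unexposed arm $i\notin F$ has $h_i\ge\mu_i-\alpha$, so it survives the test of round $r$ with probability at most $e^{-b_r}$.

Since $\ell_s\le e^{\ell_{s+1}}$, such an arm is tested in round $r\ge2$ with probability at most $\eta^{3(r-1)}/\ell_{R+1-r}$. That test costs $O(rcL_i\ell_{R+1-r}/\epsilon^2)$. Summed over $r\ge2$, the expected cost is $O(\eta L_i/\epsilon^2)$.

It remains to count its pulls in Finish.

- If $z_i\le n^{-1/2}$, it enters $C$ with probability at most $e^{-b_{R-1}}\le\eta^3/\ln n$, and $\ln\frac n\delta\le2L_i\ln n$.
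- If $z_i>n^{-1/2}$, it enters $C$ with probability at most $\eta^3$, and $\ln\frac n\delta\le2L_i$.

In both cases the expected cost is $O(\eta L_i/\epsilon^2)$. So the later pulls of all such arms have expectation $O(\eta)\Phi_R$.

Under the conditioning, the pull counts of different arms are independent. By Hoeffding's inequality, their total exceeds its mean by $n/\epsilon^2$ with probability at most $e^{-2n/\ln^8n}$. As $\delta\ge e^{-\ln^2n}$, the failure probabilities sum to at most $\delta/2$ for large $n$. Adding the costs gives (2). ∎

**Proof of Lemma 5.** With probability at least $1-\delta/4$, no folded mean is underestimated by more than $\Delta$. Each is overestimated by more than $2\alpha$ with probability at most $e^{-8\alpha^2t}\le\delta^{4\eta^2}$, independently of the others. So $m$ or more arms are overestimated in this way with probability at most $n^m\delta^4$. Once $\ln n\ge m$, this is at most $\delta^3\le\delta/4$.

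Outside these two events, one of the disjoint sets $B_s$ contains no such arm. Any $i\notin C$ is spanned by arms of this $B_s$ whose empirical means are at least that of $i$. Their true means are at least $\mu_i-\Delta-2\alpha=\mu_i-\lambda$. So $C$ is a cover.

Since $L_i\ge\ln\frac1\delta>\ln^2n$, the first round costs at most $(1+O(\eta))\Phi_R$ for large $n$. Also $|C|\le m\cdot\widetilde{\mathrm{rk}}(S)=m\sum_iz_i$. By (8), the second round costs $O(\eta^{-4}\epsilon^{-2}\sum_iz_i^{1/8}L_i)$. ∎

**Proof of Lemma 6.** (a) The set $V\cap S_0$ is independent in $M$, and $S_1\setminus V$ is independent in $M^*$. So $\widetilde V$ is independent in $\widetilde M$.

The unfolded means lie in $\{1-q,1-p,p,q\}$, and consecutive values differ by $\epsilon$. Hence (1) forces $V$ to be optimal. Every mean in $S_0$ exceeds every mean in $S_1$, so $V\cap S_0$ is an optimal basis of $M|S_0$. Dually, $S_1\setminus V$ is an optimal basis of $M^*|S_1$ for the folded means. Thus $\widetilde V$ is optimal in $\widetilde M$ and contains a basis of $G$. As $G$ is independent, $G\subseteq\widetilde V$.

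(b) Let $A$ be a subset of the layer $D_s\setminus D_{s-1}$. By Lemma 1(a), its rank in $M^\circ$ is
$$\widetilde{\mathrm{rk}}(A\cup D_{s-1})-\widetilde{\mathrm{rk}}(D_{s-1})\ge z(A)=y_s|A|.$$
So within this layer, $\mathrm{cl}(G)$ has at most $1/y_s$ times as many arms as $G$. Since $\Pr[i\in G]\le\pi_i=\gamma y_s$, the set $\mathrm{cl}(G)$ contains at most a $\gamma$ fraction of the layer in expectation. The weight $w_i$ is constant on each layer, which proves (b).

(c) Fix the internal randomness of the procedure, and let $\omega$ be a transcript of $r$ rounds or of the whole run. For $T$ independent in $M^\circ$ and $i\notin\mathrm{cl}(T)$,
$$\Pr[G=T+i,\ \omega]=\pi_i\Lambda_r(i)\Pr[G=T,\ \omega].\tag{9}$$
Sum over $\omega$, over $T$ disjoint from $X$, and over $i\in X\setminus\mathrm{cl}(T)$. The left side sums to $\Pr[|G\cap X|=1]$. Substituting $\pi_i=\gamma\delta e^{L_i}/n$ and averaging over the internal randomness proves (c). ∎

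**Proof of Lemma 7.** Recall that $L_i\ge\ln\frac1\delta$. Take $\delta_0$ small enough that $\delta\le\gamma$, $n\le\gamma W$, $e^{\gamma L_i}\ge L_i/\gamma^2$ and $128/(\gamma^2L_i)\le\gamma$ for all $i$.

If $N(i)\le uL_i$, one of the following five events occurs. For each, we bound the sum over $i$ of $L_i$ times its probability.

1. *$G\not\subseteq Y$.* The contribution is at most $\delta W\le\gamma W$.

2. *$i\in\mathrm{cl}(G)$.* By Lemma 6(b), the contribution is at most $\gamma W$.

3. *$i\in Y$.* By (3) and Lemma 1(a), $|Y|\le\rho z(S)$. Hence
$$\sum_{i\in Y}L_i\le\rho z(S)\ln\frac n\delta=\rho\sum_iz_i\Big(L_i+\ln\frac1{z_i}\Big)\le\rho z_{\max}W+n\le(\rho z_{\max}+\gamma)W.$$

4. *None of the above occurs, and $\Lambda(i)\ge e^{-(1-\gamma)L_i}$.* Call this event $E_i$. Lemma 6(c) with $X=S\setminus Y$ gives $\sum_ie^{\gamma L_i}\Pr[E_i]\le n/\gamma$. So the contribution is at most $\gamma n\le\gamma W$.

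5. *$i\notin G$, and its likelihood ratio falls below $e^{-(1-\gamma)L_i}$ within $uL_i$ samples.* By (6) with $a=p$, $b=q$ and $T=L_i$, this has probability at most $\gamma$. The contribution is at most $\gamma W$.

Adding the five bounds proves the lemma. ∎

**Proof of Lemma 8.** On $K$ we have $w_i\le2\ell/\gamma^2$. So the claim is immediate if $K=\varnothing$ or $n\ell\le\gamma^3W$. Assume neither holds. Then
$$\ell\ge\gamma^2\ln\frac1\delta,\qquad\mathbf EN\le\frac{n\ell}{\gamma^3\epsilon^2}.$$
By choosing $\delta_0$ small, we may take $\ell$ as large as we wish in terms of $\gamma$. In particular $R$ is finite, and $\ell_s=e^{\ell_{s+1}}$ for $s<R$. Put $J=e^{\ell/\gamma^2}$. Then $\delta\ge1/J$, and $\pi_i\le z_i\le\delta J/n$ for $i\in K$.

*Step 1: the arms of $G\cap K$ must be singled out after one round.* For $2\le r\le R$, put $g_r=\ell_{R+1-r}/(10\epsilon^2)$. Define
$$E_{i,r}=\{N_r(i)\le g_r,\ N_{r+1}(i)>g_{r+1}\}\quad(r<R),\qquad E_{i,R}=\{N_R(i)\le g_R,\ i\in Y\}.$$
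Each $E_{i,r}$ is determined by the first $r$ rounds. We claim that
$$\sum_{i\in K}\Pr[E_{i,r}]\le\frac{nJ}{\ell_{R-r}}.\tag{10}$$
For $r<R$, the sum is at most $\mathbf EN/g_{r+1}\le10n\ell/(\gamma^3\ell_{R-r})$, and $10\ell/\gamma^3\le J$. For $r=R$, note that $K$ is a lower level set of $z$. So $|Y\cap K|\le\rho z(K)\le J$, which gives (10) because $\ell_0=n$.

Under mean $p$, the one-sample likelihood ratio has second moment $1+\epsilon^2/(p(1-p))\le e^{5\epsilon^2}$. Given $G\not\ni i$, the internal randomness and the reward sequences of the other arms, $N_r(i)$ is a stopping time for the samples of arm $i$. The squared likelihood ratio is a submartingale, so
$$\mathbf E\big[\Lambda_r(i)^2\,\mathbf 1\{i\notin G,\ N_r(i)\le g_r\}\big]\le e^{5\epsilon^2g_r}=\ell_{R-r}^{1/2}.$$
By (9) and the Cauchy–Schwarz inequality,
$$\Pr[i\in G,\ E_{i,r}]\le\pi_i\,\ell_{R-r}^{1/4}\sqrt{\Pr[E_{i,r}]}.$$
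Sum over $i\in K$, using Cauchy–Schwarz again together with (10), and then sum over $r$:
$$\sum_{r=2}^R\sum_{i\in K}\Pr[i\in G,\ E_{i,r}]\le J^{3/2}\sum_{r=2}^R\ell_{R-r}^{-1/4}\le2J^{3/2}\exp(-e^\ell/4)\le\frac1J\le\delta.$$
Here we used that $\ell_{R-2}=\exp(e^\ell)$ and that each further term is at most half the previous one.

Let $A=\{i:N_2(i)>g_2\}$, a set determined by round 1. If $i\in Y\setminus A$, some $E_{i,r}$ occurs. So by (3), the event $\mathcal G=\{G\cap K\subseteq A\}$ has probability at least $1-2\delta$. Lemma 6(c) with $X=K\setminus A$ now gives
$$\mathbf E\Big[\mathbf 1_{\mathcal G}\sum_{i\in K\setminus(A\cup\mathrm{cl}(G))}e^{L_i}\Lambda_1(i)\Big]\le\frac{2n}\gamma.\tag{11}$$

*Step 2: few first-round samples leave a large likelihood ratio.* Let
$$U=\{i\in K:N_1(i)\le u\tau_i\},\qquad H=e^{(1-\gamma)\ell},\qquad\xi_i=\min\{e^{L_i}\Lambda_1(i),H\}.$$
Condition on $G$ and on the internal randomness. This fixes $U$ and makes the $\xi_i$ independent.

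Take $i\in U\setminus\mathrm{cl}(G)$ and let $t=N_1(i)$. Choose $a\in[p,q]$ with $q-a=\epsilon\sqrt{L_i/\tau_i}$ and $a-p=\epsilon\sqrt{\ell/\tau_i}$. Apply (6) with $(b,T)=(q,L_i)$ and with $(b,T)=(p,\ell)$. On a set of $P_a^t$-probability at least $1/2$, we get both
$$e^{L_i}P_q^t\ge e^{\gamma L_i/2}P_a^t\qquad\text{and}\qquad HP_p^t\ge e^{\gamma\ell/2}P_a^t.$$
Arm $i$ has folded mean $p$, so the conditional expectation of $\xi_i$ is
$$\sum_{v\in\{0,1\}^t}\min\{e^{L_i}P_q^t(v),HP_p^t(v)\}\ge\tfrac12e^{\gamma\min\{L_i,\ell\}/2}\ge\Gamma,\qquad\text{where }\Gamma=\tfrac12\delta^{-\gamma^3/2}.$$

*Step 3: counting.* The sum inside (11) is at least $\sum_{i\in U\setminus\mathrm{cl}(G)}\xi_i-H|A|$.

Since $R\ge2$, we have $H\le e^\ell\le\ln n$. So the sum of the $\xi_i$ has conditional standard deviation at most $H\sqrt n\le n$. Also
$$H\,\mathbf E|A|\le\frac{H\,\mathbf EN}{g_2}\le10\gamma^{-3}n\ell e^{-\gamma\ell}\le n.$$
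Hence (11) implies
$$\Gamma\cdot\mathbf E\big[\mathbf 1_{\mathcal G}\,|U\setminus\mathrm{cl}(G)|\big]\le\frac{2n}\gamma+2n\le\frac{4n}\gamma.$$
Combining this with $\Pr[\mathcal G]\ge1-2\delta$, Lemma 6(b) and $n\ell\le W$, we obtain
$$\mathbf E\sum_{i\in U}w_i\le2\delta W+\gamma W+\frac{2\ell}{\gamma^2}\cdot\frac{4n}{\gamma\Gamma}\le4\gamma W$$
once $\delta_0$ is small enough. ∎

**Proof of Lemma 9.** Let $v_r$ be the $r$-fold base-$(\kappa/\delta)$ logarithm of $n$. Then $v_r>1$ for $r<r_0$, and $v_{r_0}\le1$. It suffices to show that
$$\bar Lv_r\le\ell_r\le3\bar L\max\{1,v_r\}\qquad\text{for }1\le r\le r_0.$$
For $r=1$ this follows from $\ln n=\bar Lv_1$ and $\bar L>1$. Suppose it holds for some $r<r_0$. Then $\ell_{r+1}\ge\ln v_r=\bar Lv_{r+1}$. Also $\ln\ell_r\le\ln(3\bar L)+\bar Lv_{r+1}\le2\bar L+\bar Lv_{r+1}$, which gives the upper bound. ∎
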